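# Bootstrap bands for the total time on test transform without smoothness: a criterion in terms of the sample extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a life distribution whose support is an interval beginning at the origin, with no atom there. Suppose that $F$ is regularly varying at $0$ and is attracted to a stable law of index in $(1,2]$. We show that Efron's bootstrap estimates the law of the largest error of the empirical total time on test transform consistently, in Kolmogorov distance, if and only if $X_{1,n}+X_{n,n}/n$ is negligible relative to that error. The constant width band then has asymptotically exact coverage. No density is needed, nor any rate or limit law for the error. For Weibull and gamma lifetimes the band is asymptotically exact at all levels if and only if the shape parameter is at most $2$. For lognormal lifetimes its coverage tends to zero. If the variance is finite, a band started at a fixed positive age is asymptotically exact without the assumption of regular variation.

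**1. Introduction.** Barlow and Campo (1975) popularized the total time on test (ttt) transform as a way of reading ageing properties off a plot. If the life distribution $F$ has quantile function $Q$ and finite mean $\mu$, the transform is
$$T(u)=\int_0^{Q(u)}(1-F(y))\,dy,\qquad 0\le u\le 1. \tag{1.1}$$
The empirical distribution function $F_n$ of a sample $X_1,\dots,X_n$ gives the estimator $T_n$. The empirical distribution function $\tilde F_n$ of $n$ draws with replacement from the sample (Efron, 1979) gives $\tilde T_n$. The bootstrap band is $T_n\pm c_n$, where $c_n$ is the conditional $(1-\alpha)$-quantile of $\sup|\tilde T_n-T_n|$.

The paper that prompted this one, cited as [S], justifies the band by showing that $n^{1/2}(T_n-T)$ and $n^{1/2}(\tilde T_n-T_n)$ have the same Gaussian limit. Its Theorem 2 uses the conditions of M. Csörgő, S. Csörgő and Horváth (1986): a finite variance, a continuous positive density $f$, and
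$$\sup_{0<u<1} q(u)(1-u)/f(Q(u))<\infty \tag{1.2}$$
for a Chibisov–O'Reilly function $q$. Since $q(u)/u^{1/2}\to\infty$ as $u\downarrow0$, condition (1.2) excludes all Weibull and gamma laws of shape at least $2$, and all lognormal laws. These are among the commonest models for lifetimes. A band, however, may cover correctly when the process does not converge. We therefore ask: *for which life distributions does the bootstrap calibrate the band correctly?*

Earlier results reach the bootstrap through weak convergence at the rate $n^{-1/2}$. This is true of the general theory of S. Csörgő and Mason (1989), and of Horváth and Yandell (1987) for censored data. It is also true of the exact conditions of Beare and Kaji (2025, 2026) for the quantile process in $L^1$ and for the Lorenz process.

The work closest to our question is that of Zwingmann and Holzmann (2017). They use the hypi-convergence of Bücher, Segers and Volgushev (2014) to bootstrap the quantile process on a compact subinterval of $(0,1)$. Their density may jump, but it must have one-sided limits and be bounded away from $0$ and $\infty$. In the other direction, the bootstrap is known to fail for extremes (Bickel and Freedman, 1981), for non-regular quantiles (Knight, 1998), and for means of heavy-tailed variables (Athreya, 1987; Giné and Zinn, 1989; Hall, 1990).

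All three sources of failure are present in the ttt transform. We shall see that, for a connected support and under the classical domain of attraction conditions, only the extreme observations matter. Roughness of $F$ does no harm, however severe it is.

There are two reasons. First, a supremum is unchanged by a change of parameter, and this removes the random displacement that spoils the bootstrap of a single quantile. Second, in the new parameter the error is a *monotone* functional of the empirical process, so approximation errors can be absorbed in a small Cameron–Martin shift. The plan of replacing a limit law by a coupling and an anti-concentration bound follows Chernozhukov, Chetverikov and Kato (2014). Comparing boundary crossing probabilities by a Gaussian shift is a standard device; see Novikov, Frishling and Kordzakhia (1999).

Section 2 states the theorems, and Section 3 gives examples. Section 4 develops the tools, and Section 5 contains the proofs of the theorems.

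**2. Bootstrapped total time on test bands.** As in Section 2.2 of [S], we assume throughout that
$$F(0)=0,\qquad Q(0)=Q(0+)=0,\qquad Q\text{ is continuous on }[0,1),\qquad \mu<\infty. \tag{2.1}$$
Thus the support is an interval, but $F$ may have atoms or be singular.

Fix an age $t\ge0$ with $F(t)<1$. Let $Q_n$ and $\tilde Q_n$ be the quantile functions of $F_n$ and $\tilde F_n$, both set equal to $0$ at $0$. Define
$$\Delta_n=\sup_{F_n(t)\le u\le1}\Big|\int_0^{Q_n(u)\vee t}(1-F_n(y))\,dy-T(u)\Big|,$$
$$\tilde\Delta_n=\sup_{\tilde F_n(t)\le u\le1}\Big|\int_0^{\tilde Q_n(u)\vee t}(1-\tilde F_n(y))\,dy-T_n(u)\Big|.$$
So $\Delta_n$ is the largest error of the ttt plot from age $t$ onward. The main case is $t=0$, where $\Delta_n=\sup|T_n-T|$ and $\tilde\Delta_n=\sup|\tilde T_n-T_n|$.

Let $K_n$ be the distribution function of $\Delta_n$, and let $\tilde K_n$ be that of $\tilde\Delta_n$ given the sample. Put $c_n(\alpha)=\inf\{x:\tilde K_n(x)\ge1-\alpha\}$. The band is *asymptotically exact* if
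$$P\{\Delta_n\le c_n(\alpha)\}\to1-\alpha\quad\text{for every }0<\alpha<1. \tag{2.2}$$
We consider only resamples of size $n$, since rescaling from another size presupposes a rate.

2.1. Our two tail conditions are the usual ones for the sum and the minimum to have limit laws:
$$F\text{ is in the domain of attraction of a stable law of index }\gamma\in(1,2], \tag{2.3}$$
$$F\text{ is regularly varying at }0\text{ with index }\beta\in(0,\infty). \tag{2.4}$$
A finite variance implies (2.3) with $\gamma=2$. Condition (2.4) says that $Q$ is regularly varying at $0$ with index $1/\beta$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics.

**THEOREM 1.** *Assume (2.3), and if $t=0$ assume also (2.4). Put $Z_n=X_{1,n}+X_{n,n}/n$ if $t=0$, and $Z_n=X_{n,n}/n$ if $t>0$. Then the following are equivalent:*

(i) $\sup_x|\tilde K_n(x)-K_n(x)|\to0$ *in probability;*

(ii) $Z_n/\Delta_n\to0$ *in probability;*

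(iii) $Z_n/\tilde\Delta_n\to0$ *in probability.*

*They imply (2.2). They all hold if $\gamma=2$ and either $t>0$ or $\beta\le2$.*

Condition (iii) involves only the sample and the resample. It asks that the band be much wider than $Z_n$. For $t>0$, conclusion (2.2) needs nothing beyond (2.1) and a finite variance.

2.2. The necessity in Theorem 1 concerns (i). We do not claim in general that (2.2) implies (ii). For smooth laws with a thin lower tail, however, the coverage itself fails, and it fails in the dangerous direction.

**THEOREM 2.** *Let $t=0$ and $EX^2<\infty$. Let $Q$ be regularly varying at $0$ with index $1/\beta$, where $2<\beta\le\infty$. Suppose that $Q$ is continuously differentiable on $(0,1)$, with*
$$\sup_{u\le1/2}uQ'(u)/Q(u)<\infty,\qquad \sup_{u\ge1/2}(1-u)^{3/2}Q'(u)<\infty. \tag{2.5}$$
*If $\beta=\infty$, then $P\{\Delta_n\le c_n(\alpha)\}\to0$ for every $0<\alpha<1$. If $\beta<\infty$ and $\kappa>(2^{\beta/2}-1)^{-2}$, then for all sufficiently small $\alpha$*
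$$\liminf_{n\to\infty}P\{\Delta_n>c_n(\alpha)\}\ge\alpha^{\kappa}. \tag{2.6}$$

Since $\beta>2$, one can take $\kappa<1$. The ratio of the left side of (2.6) to the nominal error probability is therefore unbounded as $\alpha\downarrow0$.

2.3. The scaled transform is $D=T/\mu$. To obtain the scaled versions of $\Delta_n$ and $\tilde\Delta_n$, divide each curve in their definitions by the mean of the corresponding distribution $F$, $F_n$ or $\tilde F_n$. Here we retain (1.2), but only near $u=1$.

**THEOREM 3.** *Suppose that $EX^2<\infty$. Suppose also that on some interval $(u_0,1)$ the function $Q$ is continuously differentiable and $0<(1-u)Q'(u)\le1/q(u)$, where $q$ is a Chibisov–O'Reilly function. Then Theorem 1 holds for the scaled band. Theorem 2 holds for the scaled band under its own hypotheses.*

The only properties of $q$ that we use are the following. The function $q(1-s)$ is nondecreasing for small $s$, and for a Brownian bridge $B$,
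$$\{s^{1/2}+|B(1-s)|\}/q(1-s/2)\to0\quad\text{a.s. as }s\downarrow0. \tag{2.7}$$
See M. Csörgő, S. Csörgő, Horváth and Mason (1986).

**3. Examples.**

3.1. *Standard models.* Weibull and gamma laws of shape $\beta$ satisfy (2.4), (2.5) and the upper tail condition of Theorem 3. Hence the full band, scaled or not, is asymptotically exact if and only if $\beta\le2$. At $\beta=2$ we have $n^{1/2}\Delta_n\to\infty$ in probability by (ii), so the band is exact although the ttt process is not even bounded in probability. At $\beta=3$, inequality (2.6) holds with $\kappa=0.3$. A lognormal law satisfies the hypotheses of Theorem 2 with $\beta=\infty$, so its coverage tends to $0$. In all these cases any $t>0$ restores (2.2).

3.2. *No density.* Let $X$ have the rationals in $(0,1)$ as its atoms, with any positive masses summing to one. Or let it have any singular continuous law with support $[0,1]$. In either case the unscaled band satisfies (2.2) for every $0<t<1$.

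3.3. *Roughness can help.* Let $t=0$ and assume (2.3) and (2.4). Suppose that near an interior point $y_0$ there is a density $f(y)\sim c|y-y_0|^\nu$, with $\nu>0$. By Lemma 1 below,
$$\Delta_n\ge|T(F_n(y_0))-T(F(y_0))|-O_P(n^{-1/2}),$$
and the first term has exact order $n^{-1/(2+2\nu)}$. So (ii) holds once $2+2\nu>\max\{\beta,\gamma/(\gamma-1)\}$. The band is then asymptotically exact even for $\gamma<2$, when the bootstrap fails for $T_n(1)$, the sample mean.

3.4. *Condition (2.4) cannot simply be dropped.* Let $s_k=4^{-k}$. Let $Q$ rise linearly by $y_k$ on $[s_k,s_k+n_k^{-2}]$, $k\ge1$, and be constant between these intervals and after the last. Start with $y_1=1/4$. Choose $n_k\ge16^k$ with $n_k^{-1/2}\sum_{l<k}y_ln_l^2\le y_k/k$, and put $y_{k+1}=y_k/n_k^2$. Then $Q(s)\le2s$, so $Z_n=O_P(1/n)$. Since $\Delta_n$ is at least the error of the sample mean, (ii) holds with $t=0$.

Take $n=n_k$ and use the notation of Section 4. The errors are linear in $Q$. The rises with $l>k$ contribute $O(y_kn^{-2})$. Those with $l<k$ contribute $o_P(y_k)$, and with probability tending to one they do so only for $u>2s_k$, where the $k$th rise also contributes $o_P(y_k)$. Hence, with probability tending to one,
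$$\Delta_n/y_k=1-s_k\wedge G_n(s_k)+O(n^{-2}),\qquad \tilde\Delta_n/y_k=1-G_n(s_k)\wedge\tilde G_n(s_k)+O(n^{-2}).$$
At $x=y_k(1-s_k-1/n)$, the central limit theorem gives $K_n(x)\to0$ and $E\tilde K_n(x)\to3/8$. Thus (i) fails.

**4. Technical tools.** Our assertions depend only on the joint law of the sample and the resample for each $n$, so we may use the construction in Section 4 of [S]. Let $\{U_i\}$ and $\{\xi_i\}$ be independent sequences of independent uniform variables, with empirical distribution functions $G_n$ and $E_n$. Put $X_i=Q(U_i)$ and $\tilde U_{i,n}=U_{\lceil n\xi_{i,n}\rceil,n}$. The ordered resample is $Q(\tilde U_{i,n})$, $1\le i\le n$, and the $\tilde U_{i,n}$ have empirical distribution function $\tilde G_n=E_n\circ G_n$.

Write $\bar v=v\wedge(1-v)$. By M. Csörgő, S. Csörgő, Horváth and Mason (1986), the space can be chosen to carry Brownian bridges $B_n$ with
$$\sup_{1/n\le v\le1-1/n}|n^{1/2}(G_n(v)-v)-B_n(v)|/\bar v^{1/3}=O_P(n^{-1/6}). \tag{4.1}$$
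It also carries bridges $\tilde B_n$ related in the same way to $E_n$, with $\{\xi_i,\tilde B_n\}$ independent of $\{U_i,B_n\}$.

We have $T(v)=\int_0^v(1-s)\,dQ(s)$, and we extend $T$ to be constant on each side of $[0,1]$. Put
$$A_n(v)=\int_0^v(1-G_n)\,dQ,\qquad \tilde A_n(v)=\int_0^v(1-\tilde G_n)\,dQ.$$
For $(i-1)/n<u\le i/n$ we have $T_n(u)=A_n(U_{i,n})$ and $\tilde T_n(u)=\tilde A_n(\tilde U_{i,n})$.

In what follows, the index $j=0$ refers to the sample and $j=1,2$ to the resample. With $U_{0,n}=0$ and $U_{n+1,n}=1$, define
$$w_0(v)=G_n(v),\qquad w_1(v)=U_{n\tilde G_n(v),n},\qquad w_2(v)=U_{n\tilde G_n(v)+1,n},$$
$$\delta_0(v)=G_n(v)-v,\qquad \delta_1=\delta_2=\tilde G_n-G_n,\qquad I_j(v)=\int_0^v\delta_j\,dQ,$$
$$b_0=n^{-1/2}B_n,\qquad b_1=b_2=n^{-1/2}\tilde B_n.$$
Then $A_n=T-I_0$ and $\tilde A_n=A_n-I_1$. Finally, put $p=F(t)$ and
$$\phi_0(v)=T(w_0(v))-A_n(v),\qquad \phi_j(v)=A_n(w_j(v))-\tilde A_n(v),\quad j=1,2.$$
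Positive constants $c$ and $C$ may change from line to line. The first lemma is the change of parameter.

**LEMMA 1.** *With all suprema taken over $[p,1]$, almost surely*
$$\Delta_n=\sup|\phi_0|,\qquad \sup\phi_1\vee\sup(-\phi_2)\le\tilde\Delta_n\le\sup|\phi_1|\vee\sup|\phi_2|.$$

*Proof.* By (2.1), $Q(p)=t$, $F_n(t)=G_n(p)$ and $\tilde F_n(t)=\tilde G_n(p)$. Since $T$ is continuous and nondecreasing, $\Delta_n$ is the largest of $|\phi_0(p)|$ and the numbers $|\phi_0(v)|$, $|\phi_0(v-)|$ at the jump points $v>p$ of $G_n$. The function $\phi_0$ is nonincreasing between jumps and constant after the last one. This proves the equality.

Put $d_i=A_n(U_{i,n})-\tilde A_n(\tilde U_{i,n})$. At a jump point $v$ of $\tilde G_n$, the $d_i$ with $\tilde U_{i,n}=v$ increase from $\phi_2(v-)$ to $\phi_1(v)$. So $\tilde\Delta_n$ is the largest of $|\phi_1(p)|$ and the numbers $\phi_1(v)$, $-\phi_2(v-)$ at the jump points $v>p$. Both functions are nonincreasing between jumps, and they equal the same constant after the last one. The inequalities follow. ∎

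**LEMMA 2.** *Put $\rho(v)=1+n\bar v$. For $j=0,1,2$ and each $\eta>0$, uniformly in $0\le v\le1$,*
$$|\delta_j(v)-b_j(v)|+|w_j(v)-v-b_j(v)|=O_P(1)\,\rho(v)^{1/3}/n, \tag{4.2}$$
$$|\delta_j(v)|+|w_j(v)-v|=O_P(1)\,\rho(v)^{1/2+\eta}/n. \tag{4.3}$$

*Proof.* Let $W$ be a Wiener process and fix $M$. Gaussian tail bounds and the Borel–Cantelli lemma show that $|W(y)|/(1+y)^{1/2+\eta}$ is almost surely bounded. So is $|W(y')-W(y)|/(1+y)^{1/3}$ over $|y'-y|\le M(1+y)^{3/5}$, because $3/10<1/3$.

Now $nb_j(v)$ is distributed as the process $W(nv)-vW(n)$. Using this for $v\le1/2$, and symmetry otherwise, we obtain uniformly
$$n|b_j(v)|=O_P(1)\rho(v)^{1/2+\eta},$$
$$n|b_j(v')-b_j(v)|=O_P(1)\rho(v)^{1/3}\quad\text{if }n|v'-v|\le M\rho(v)^{3/5}. \tag{4.4}$$
In particular, (4.2) implies (4.3).

For $j=0$, (4.2) follows from (4.1), since $n\delta_0$ and $nb_0$ are $O_P(1)$ where $\bar v\le1/n$. The same statement for $E_n$, evaluated at $G_n(v)$, together with (4.4) for $v'=G_n(v)$, gives the bound on $\delta_1-b_1$.

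Let $w=w_j(v)$ with $j=1$ or $2$. Since $|G_n(w)-\tilde G_n(v)|\le1/n$,
$$w-v=\delta_1(v)-\{\delta_0(w)-\delta_0(v)\}+O(1/n).$$
Thus $n|w-v|=O_P(1)\{\rho(v)^{3/5}+\rho(w)^{3/5}\}$. As $\rho(w)\le\rho(v)+n|w-v|$, it follows that $n|w-v|=O_P(1)\rho(v)^{3/5}$. By (4.4) and the case $j=0$, we then have $\delta_0(w)-\delta_0(v)=O_P(1)\rho(v)^{1/3}/n$. ∎

For $0<v<1$ let
$$\sigma^2(v)=\operatorname{Var}(X\wedge Q(v))=\int_0^v\!\!\int_0^v(s\wedge u-su)\,dQ(s)\,dQ(u).$$
The function $\sigma$ is positive, continuous and nondecreasing. Put
$$V(s)=s^{1/2}\sigma(1-s),\qquad R(s)=\mu-T(1-s),\qquad \tau_n=V(1/n).$$

**LEMMA 3.** *Assume (2.3). Then $V$ is regularly varying at $0$ with index $1-1/\gamma$. The ratios $sQ(1-s)/V(s)$ and $R(s)/V(s)$ have finite limits as $s\downarrow0$, which are zero if $\gamma=2$ and positive otherwise. Moreover $\sup_v|I_j(v)|=O_P(\tau_n)$, and if $\gamma=2$, then*
$$\sup_v\Big|I_j(v)-\int_0^{v\wedge(1-1/n)}b_j\,dQ\Big|=o_P(\tau_n). \tag{4.5}$$

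*Proof.* Let $m(s)=E(X\wedge Q(1-s))^2$. Then $\sigma^2(1-s)/m(s)$ has a positive limit, and $R(s)=\int_0^sQ(1-u)\,du-sQ(1-s)$.

If $\gamma<2$, then $Q(1-s)$ is regularly varying with index $-1/\gamma$, and the first two assertions follow from Karamata's theorem. If $\gamma=2$, Lévy's criterion $y^2P\{X\ge y\}=o(E(X\wedge y)^2)$ gives $sQ^2(1-s)=o(m(s))$; for bounded $X$ this is trivial. Since $0\le m(s)-m(2s)\le2sQ^2(1-s)$, the function $m$ is slowly varying. Karamata's theorem now gives $R=o(V)$.

We have $sQ^2(1-s)\le m(1/n)$ for $s\ge1/n$. Splitting into dyadic blocks,
$$\frac1n\int_0^{1-1/n}\rho^{1/3}\,dQ\le\frac Cn\sum_{1\le2^i<n}2^{i/3}Q(1-2^i/n)\le C\tau_n\sum_{i\ge0}2^{-i/6}.$$
If $\gamma=2$, each term of the middle expression is $o(\tau_n)$, and by dominated convergence so is their sum. Also $E\int_{1-1/n}^1|\delta_j|\,dQ\le2R(1/n)$. By (4.2), the left side of (4.5) is therefore $O_P(\tau_n)$ in general and $o_P(\tau_n)$ if $\gamma=2$.

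Finally, a bridge has nonnegative covariances, so $\operatorname{Var}\int_u^vB\,dQ\le\sigma^2(v)-\sigma^2(u)$. The Sudakov–Fernique comparison with $W(\sigma^2(\cdot))$ yields
$$E\sup_{u\le y\le v}\Big|\int_u^yB\,dQ\Big|\le2\{\sigma^2(v)-\sigma^2(u)\}^{1/2}. \tag{4.6}$$
Taking $u=0$ and $v=1-1/n$ gives the bound on $I_j$. ∎

Two consequences will be used repeatedly. First, uniformly in $v$,
$$\phi_j(v)=T(w_j(v))-T(v)+O_P(\tau_n). \tag{4.7}$$
Second, $\Delta_n\ge|I_0(1)|$ and $\tilde\Delta_n\ge|I_1(1)|$, while $\int_0^{1-1/n}b_j\,dQ$ is $N(0,\tau_n^2)$. Hence
$$\tau_n/\Delta_n=O_P(1)\quad\text{and}\quad\tau_n/\tilde\Delta_n=O_P(1)\qquad\text{if }\gamma=2. \tag{4.8}$$

For absolutely continuous $h$ with $h(0)=h(1)=0$, write $\|h\|^2=\int_0^1h'^2$. The Cameron–Martin formula gives, for every Borel set $\mathcal A\subset C[0,1]$,
$$|P\{B+h\in\mathcal A\}-P\{B-h\in\mathcal A\}|\le2\Phi(\|h\|)-1\le\|h\|, \tag{4.9}$$
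where $\Phi$ is the standard normal distribution function. We shall use the directions
$$h_v(s)=\sigma(v)^{-1}\int_0^v(s\wedge u-su)\,dQ(u),\qquad 0<v<1.$$
Since $h_v'(s)=\{T(v)-Q(s\wedge v)\}/\sigma(v)$, they satisfy
$$h_v\ge0,\qquad\|h_v\|=1,\qquad\int_0^vh_v\,dQ=\sigma(v). \tag{4.10}$$

The main step compares $K_n$ and $\tilde K_n$ at every level well above
$$z_n=Q(1/n)\,1\{t=0\}+\tau_n\,1\{\gamma<2\}.$$

**PROPOSITION 1.** *Assume (2.3), and if $t=0$ assume (2.4). If $x_n>0$ and $z_n/x_n\to0$, then*
$$E|\tilde K_n(x_n)-K_n(x_n)|\to0\qquad\text{and}\qquad K_n(x_n)-K_n(x_n-)\to0.$$

*Proof.* Write $x=x_n$. It suffices to find, within any subsequence, a further one along which the assertions hold.

*Step 1: reductions.* By (4.3) and (4.7), $\Delta_n$ and $\tilde\Delta_n$ tend to $0$ in probability, so we may assume $x\to0$. If $x/\tau_n\to0$, then $\gamma=2$, and (4.8) shows that $K_n(x)$ and $E\tilde K_n(x)$ tend to $0$. Two cases remain:

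(a) $x/\tau_n\to\infty$;

(b) $\gamma=2$ and $x/\tau_n$ has a finite positive limit.

In both, $\sup|I_j|=O_P(x)$.

*Step 2: the range and the constants.* Fix $\eta>0$ with $2\eta<1-1/\gamma$, and with $2\eta<1/\beta$ if $t=0$. If $t=0$, then for small $v$
$$\sigma^2(v)\ge\tfrac12v(1-v)\{Q(v)-Q(v/2)\}^2\ge cvQ^2(v). \tag{4.11}$$
By Potter's bounds there is $d\in(0,1/8]$, with $d<p\wedge(1-p)$ if $t>0$, such that for $0<u\le v\le d$
$$v^{1/2}\sigma(1-2v)\ge cV(u)(v/u)^{2\eta},\qquad v^{-1/2}\sigma(v/2)\ge cQ(u)(v/u)^{2\eta}. \tag{4.12}$$
The second inequality is asserted only for $t=0$.

Let $L$ be a large constant, chosen below. Let $s_n$ be the smallest solution of $V(s_n)=Lx$. Then $s_n\to0$. In case (a), $ns_n\to\infty$. In case (b), $ns_n$ has a finite limit, which tends to infinity with $L$.

If $t>0$, put $v_n=p$. If $t=0$, put $v_n=F(Lx)$, so that $Q(v_n)=Lx$, $v_n\to0$ and $nv_n\to\infty$. On $J=[v_n,1-s_n]$ define
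$$\Lambda(v)=\begin{cases}(v/v_n)^\eta,&v<d,\\ 1,&d\le v\le1-d,\\ ((1-v)/s_n)^\eta,&v>1-d,\end{cases}\qquad\Theta(v)=\frac{\bar v^{1/2}\Lambda(v)}{1-v}.$$

Fix $\varepsilon>0$. There is an $M$, *not depending on $L$*, such that for large $n$ the following hold with probability at least $1-\varepsilon$. On $[0,1]$, for $j=0,1,2$,
$$|\delta_j-b_j|+|w_j-v-b_j|\le M\rho^{1/3}/n,\qquad|w_j-v|\le M\rho^{3/5}/n,\qquad|I_j|\le Mx; \tag{4.13}$$
and
$$|\delta_0(s)|\le M(\bar v/n)^{1/2}\Lambda(v)\quad\text{whenever }v\in J,\ |s-v|\le\bar v/2. \tag{4.14}$$

Only (4.14) needs comment. Doob's inequality for the martingale $\delta_0(s)/(1-s)$ gives $E\sup_{s\le u}\delta_0^2(s)\le8u/n$ for $u\le1/2$. So (4.14) fails for some $v<d$ in $[2^iv_n,2^{i+1}v_n)$ with probability at most $32M^{-2}2^{-2\eta i}$, and we sum over $i$. The range $v>1-d$ is symmetric. The middle range follows from $\sup|\delta_0|=O_P(n^{-1/2})$.

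Next choose $k\ge16M^2$ so that, for all $y\ge k$,
$$M(1+y)^{3/5}\le y/2,\qquad M(1+y)^{1/3}\le\varepsilon k^{1/6}y^{1/3}.$$
Take $L$ large enough that $J\subset[k/n,1-k/n]$ for large $n$.

*Step 3: the shift.* Put $h=\varepsilon(g_1+g_2)$, where
$$g_1(s)=n^{-1/2}\min\{k^{-1/2}n\bar s,\ k^{1/6}(n\bar s)^{1/3}\},\qquad g_2=h_d+\sum_{i\ge0}2^{-\eta i}\big(h_{2^iv_n}+h_{1-2^is_n}\big).$$
Terms whose subscript is outside $(0,1)$ are omitted. Direct integration gives $\|g_1\|^2\le8/3$. Hence $\|h\|\le C\varepsilon$, with $C$ depending only on $\eta$.

We claim that for large $n$, with $c$ independent of $L$,
$$\int_0^vg_2\,dQ\ge cLx\,\Theta(v),\qquad v\in J. \tag{4.15}$$
For $v<d$, keep the term with $v/2<2^iv_n\le v$. By (4.10), the integral is at least $(v/v_n)^{-\eta}\sigma(v/2)$. For $v=1-s>1-d$, keep the term with $s\le2^is_n<2s$. The integral is at least $(2s/s_n)^{-\eta}\sigma(1-2s)$. In both cases (4.12) gives (4.15). In the middle range the integral is at least $\sigma(d)$, while $x\to0$.

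Put $\omega(v)=n^{-1/2}\int_0^vh\,dQ$. Keeping the terms with $i=0$ gives
$$\omega(v)\ge\varepsilon n^{-1/2}\sigma(v_n)\ \text{ on }J,\qquad\omega(1-s_n)\ge\varepsilon n^{-1/2}\sigma(1-s_n). \tag{4.16}$$

*Step 4: comparison on $J$.* For continuous $b$ define
$$\psi[b](v)=T(v+b(v))-T(v)+\int_0^vb\,dQ.$$
This is nondecreasing in $b$. Put $\psi_j^\pm=\psi[b_j\pm2n^{-1/2}h]$. We work on the event where (4.13) and (4.14) hold, with $v\in J$.

Since $dA_n(s)=\{1-\delta_0(s)/(1-s)\}\,dT(s)$ and $|w_j-v|\le\bar v/2$, we can write
$$\phi_j=(1+\theta_j)\{T(w_j)-T(v)\}+I_j,\qquad\theta_0=0,\quad|\theta_j|\le2Mn^{-1/2}\Theta(v). \tag{4.17}$$
The last bound is at most $2M(ns_n)^{-1/2}\le1/2$ for $v>1-d$, and it is $O(n^{\eta-1/2})$ elsewhere. So $|\theta_j|\le1/2$ for large $n$. For $y=\pm x$,
$$\frac{\phi_j-y}{1+\theta_j}=T(w_j)-T(v)+I_j+e_j-y,\qquad e_j=\frac{\theta_j(y-I_j)}{1+\theta_j}.$$
Here $|e_j|\le4M(1+M)n^{-1/2}x\Theta(v)$. By (4.15), we can now fix $L$ so large that
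$$|e_j|\le\tfrac12\varepsilon n^{-1/2}\int_0^vg_2\,dQ.$$

By the choice of $k$, both $|w_j-v-b_j|$ and $|\delta_j-b_j|$ are at most $\varepsilon n^{-1/2}g_1$ on $[k/n,1-k/n]$. Moreover,
$$\int_0^{k/n}|\delta_j-b_j|\,dQ\le M(1+k)Q(k/n)/n=o(n^{-1/2}\sigma(v_n)).$$
This is clear if $t>0$. If $t=0$, it follows from (4.11) and $nv_n\to\infty$. Since $\int_0^vg_2\,dQ\ge\sigma(v_n)$, we conclude that for large $n$
$$|w_j-v-b_j|\le n^{-1/2}h,\qquad\Big|I_j+e_j-\int_0^vb_j\,dQ\Big|\le\omega.$$
The monotonicity of $T$ now gives, on $J$ and for $y=\pm x$,
$$\psi_j^-+\omega-y\le\frac{\phi_j-y}{1+\theta_j}\le\psi_j^+-\omega-y. \tag{4.18}$$

*Step 5: the two ends.* Let $t=0$ and $v\le v_n$. By (4.3), $|w_j-v|=o_P(v_n)$ uniformly. Also $Q(v_ny)/Q(v_n)\to y^{1/\beta}$ uniformly on $[0,2]$. Hence, uniformly,
$$|\phi_j(v)|\le|Q(w_j)-Q(v)|+Q(v_n)\sup|\delta_j|=o_P(x).$$

Let $v\ge1-s_n$. In case (a), $|w_j-v|=o_P(s_n)$ uniformly. By Lemma 3 and monotonicity, $R(s_ny)/V(s_n)$ converges uniformly on $[0,2]$ to a continuous limit. So (4.7) gives $\phi_j(v)=o_P(x)$ uniformly.

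In case (b), both $1-v$ and $1-w_j$ are uniformly $O_P(1/n)$. For fixed $l$, the nondecreasing functions $T$, $A_n$ and $\tilde A_n$ each have expected increment $R(l/n)=o(\tau_n)$ on $[1-l/n,1]$. Thus $\phi_j(v)=\phi_j(1-s_n)+o_P(\tau_n)$ uniformly. On the other hand, $\omega(1-s_n)\ge\varepsilon\tau_n/2$ for large $n$, by (4.16) and slow variation.

*Step 6: conclusion.* Define
$$\mathcal I_j=\{\sup_J\psi_j^+\le x,\ \inf_J\psi_j^-\ge-x\},\qquad\mathcal O_j=\{\sup_J\psi_j^->x\}\cup\{\inf_J\psi_j^+<-x\}.$$
By (4.16), (4.18) and Step 5, the following hold for large $n$ outside an event of probability $2\varepsilon$.

- On $\mathcal I_j$ we have $|\phi_j|\le x-\omega/2$ on $J$, and therefore $\sup_{[p,1]}|\phi_j|<x$.
- On the first part of $\mathcal O_j$ we have $\sup_J\phi_j>x$, and on the second part $\inf_J\phi_j<-x$.

Recall that $\psi_1^\pm=\psi_2^\pm$. By Lemma 1, apart from the exceptional event, $\Delta_n<x$ on $\mathcal I_0$ and $\Delta_n>x$ on $\mathcal O_0$. Likewise $\tilde\Delta_n<x$ on $\mathcal I_1$ and $\tilde\Delta_n>x$ on $\mathcal O_1$.

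Outside $\mathcal I_j\cup\mathcal O_j$, one of the events
$$\{\sup_J\psi_j^-\le x<\sup_J\psi_j^+\},\qquad\{\inf_J\psi_j^-<-x\le\inf_J\psi_j^+\}$$
occurs. Because $\psi_j^-\le\psi_j^+$, the first has probability
$$P\{\sup_J\psi_j^-\le x\}-P\{\sup_J\psi_j^+\le x\},$$
which is at most $2\|h\|$ by (4.9). The second is bounded in the same way.

Finally, $\mathcal I_1$ is independent of the sample and has the same probability $\pi_n$ as $\mathcal I_0$. Therefore, for large $n$,
$$|K_n(x)-\pi_n|+|K_n(x-)-\pi_n|+E|\tilde K_n(x)-\pi_n|\le C\varepsilon.$$
As $\varepsilon$ is arbitrary, the proof is complete. ∎

**5. Proofs of Theorems 1, 2, 3.** Let $\{\Gamma_i\}$ and $\{\Gamma_i'\}$ be the arrival times of two independent unit rate Poisson processes. We use the standard joint limits, for finitely many $i$,
$$X_{i,n}/Q(1/n)\to_{\mathcal D}\Gamma_i^{1/\beta},\qquad X_{n+1-i,n}/Q(1-1/n)\to_{\mathcal D}\Gamma_i^{-1/\gamma}. \tag{5.1}$$
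The first holds under (2.4), and the second under (2.3) with $\gamma<2$.

*Proof of Theorem 1.* If $\gamma=2$, then $X_{n,n}/n=o_P(\tau_n)$ by Lemma 3. By (4.8), it is then negligible relative to both $\Delta_n$ and $\tilde\Delta_n$. If $\gamma<2$, then $Q(1-1/n)/(n\tau_n)$ has a finite positive limit. In view of (5.1), conditions (ii) and (iii) are thus equivalent, respectively, to
$$K_n(Mz_n)\to0\ \text{ for all }M,\qquad E\tilde K_n(Mz_n)\to0\ \text{ for all }M. \tag{5.2}$$

If $z_n=0$, that is, if $t>0$ and $\gamma=2$, both statements hold by (4.8). Otherwise each is equivalent to the same statement with $M$ replaced by some sequence $M_n\to\infty$. Proposition 1 then shows that (ii) and (iii) are equivalent.

*Sufficiency.* Assume (ii) and (iii). The conclusions of Proposition 1 then hold for every sequence $x_n\ge0$. Indeed, any subsequence has a further one along which either the proposition applies or $x_n\le Mz_n$, and in the latter case we use (5.2).

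In particular, the largest jump of $K_n$ tends to $0$. So for each $0<u<1$,
$$K_n(K_n^{-1}(u))\to u,\qquad\tilde K_n(K_n^{-1}(u))\to u\ \text{ in probability}.$$
Monotonicity and a finite grid of values of $u$ give (i). For small $\varepsilon$, we also have
$$K_n^{-1}(1-\alpha-\varepsilon)\le c_n(\alpha)\le K_n^{-1}(1-\alpha+\varepsilon)$$
with probability tending to one. This gives (2.2).

*Necessity.* Suppose that (ii) fails. Then $z_n>0$, and $K_n(Mz_n)\ge c_0>0$ along a subsequence, for some $M$. We may assume that the same summand of $z_n$ is at least $z_n/2$ throughout.

The jump of $T_n$ at $i/n$ is $(1-i/n)(X_{i+1,n}-X_{i,n})$. Fix $k$. If the larger summand is $Q(1/n)$, consider the jumps with $i=1,\dots,k$. Otherwise consider those with $i=n-1,\dots,n-k$. After division by that summand, they converge jointly in distribution to
$$(\Gamma_{l+1}^{1/\beta}-\Gamma_l^{1/\beta})_{l\le k}\qquad\text{or}\qquad\big(c\,l\,(\Gamma_l^{-1/\gamma}-\Gamma_{l+1}^{-1/\gamma})\big)_{l\le k},$$
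respectively. Both limits charge every open subset of $(0,\infty)^k$. So, with probability bounded away from $0$, all $k$ jumps exceed $2Mz_n$.

If $\lceil n\xi_{i,n}\rceil=\lceil n\xi_{i+1,n}\rceil$, then $\tilde T_n$ has no jump at $i/n$, and $\tilde\Delta_n$ is at least half the jump of $T_n$ there. When $t>0$ this requires $i>n\tilde F_n(t)$, which holds for $i\ge n-k$ with probability tending to one.

These ties are independent of the sample. The probability that none occurs at the $k$ chosen places tends to
$$P\{\lceil\Gamma_1'\rceil,\dots,\lceil\Gamma_{k+1}'\rceil\text{ are distinct}\},$$
which is below $c_0/4$ for large $k$. Hence $\tilde K_n(Mz_n)\le c_0/2$ with probability bounded away from $0$, and (i) fails.

*The last assertion.* Only the case $t=0$, $\gamma=2$, $\beta\le2$ remains. For fixed $i$ we have $T_n(i/n)=X_{i,n}(1+O(1/n))$ and $T(i/n)\sim Q(i/n)$. Thus
$$\frac{\Delta_n}{Q(1/n)}\ge\max_{i\le k}\frac{|T_n(i/n)-T(i/n)|}{Q(1/n)}\to_{\mathcal D}\max_{i\le k}|\Gamma_i^{1/\beta}-i^{1/\beta}|.$$
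Since $1/\beta\ge1/2$, the law of the iterated logarithm shows that the last maximum tends to infinity almost surely as $k\to\infty$. This proves (ii). ∎

*Proof of Theorem 2.* Put $r=1/\beta\in[0,1/2)$ and $a_n=Q(1/n)$. Choose $\eta>0$ with $r+2\eta<1/2$, so that $n^{\eta-1/2}=o(a_n)$. We have $\tilde\Delta_n=\max_i|d_i|$, with $d_i$ as in the proof of Lemma 1. By Lemma 3, uniformly in $i$,
$$d_i=T(U_{i,n})-T(\tilde U_{i,n})+O_P(n^{-1/2}).$$

Let $v=\tilde U_{i,n}$. Then $w_2(v-)\le U_{i,n}\le w_1(v)$, so $|U_{i,n}-v|=O_P(1)\rho(v)^{1/2+\eta}/n$ by (4.3). If $v\le1/2$ and $nv$ is large, (2.5) and Potter's bound give
$$|T(U_{i,n})-T(v)|\le O_P(1)\,Q(v)(nv)^{\eta-1/2}\le O_P(1)\,a_n(nv)^{r+2\eta-1/2}.$$
If $v>1/2$, (2.5) gives
$$|T(U_{i,n})-T(v)|\le C\,|(1-U_{i,n})^{1/2}-(1-v)^{1/2}|=O_P(n^{\eta-1/2}).$$
As $n\tilde U_{k,n}\to_{\mathcal D}\Gamma_{\lceil\Gamma_k'\rceil}$, it follows that for every $\varepsilon>0$
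$$\lim_{k\to\infty}\limsup_{n\to\infty}P\{\max_{i>k}|d_i|>\varepsilon a_n\}=0. \tag{5.3}$$

These statements are distributional, so we may now take $U_{i,n}=\Gamma_i/\Gamma_{n+1}$ and $\xi_{i,n}=\Gamma_i'/\Gamma_{n+1}'$. Then $X_{1,n}/a_n\to\Gamma_1^r$, and $d_i/a_n\to\Gamma_i^r-\Gamma_{\lceil\Gamma_i'\rceil}^r$ in probability. Let
$$\mathcal B=\{|\Gamma_{\lceil\Gamma_i'\rceil}^r-\Gamma_i^r|\ge\Gamma_1^r\text{ for some }i\},\qquad\pi=P\{\mathcal B\mid\Gamma_1,\Gamma_2,\dots\}.$$
By (5.3), $P(\{\tilde\Delta_n\ge X_{1,n}\}\setminus\mathcal B)\to0$. So the conditional probability of $\{\tilde\Delta_n\ge X_{1,n}\}$ given the sample is at most $\pi+o_P(1)$. Whenever it is below $\alpha$, we have $c_n(\alpha)<X_{1,n}=T_n(0+)\le\Delta_n$. Therefore
$$\liminf_{n\to\infty}P\{\Delta_n>c_n(\alpha)\}\ge P\{\pi<\alpha\}. \tag{5.4}$$
If $r=0$, then $\mathcal B$ is empty and the first assertion follows.

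Let $r>0$. Choose $\kappa'$ strictly between $(2^{\beta/2}-1)^{-2}$ and $\kappa$. Then choose $\zeta\in(0,1)$ with
$$A:=\{(1+\zeta)^{\beta/2}-1\}^2>1/\kappa'.$$
Since $1-r>1/2$, there is an $M$ such that
$$\mathcal E=\{|\Gamma_i-\Gamma_1-i|\le Mi^{1-r}\text{ for all }i\ge1\}$$
has probability at least $1/2$. This event is independent of $y:=\Gamma_1$.

On $\mathcal E$, the inequality $|a^r-b^r|\le|a-b|\,b^{r-1}$ gives $|\Gamma_i^r-(y+i)^r|\le M$ for all $i$. For large $y$, the event $\mathcal B\cap\mathcal E$ therefore implies that for some $i$
$$|(y+\Gamma_i')^r-(y+i)^r|\ge y^r-2M-1\ge\zeta y^r.$$
By the convexity of $s\mapsto s^{\beta/2}$, this in turn implies
$$|\sqrt{\Gamma_i'}-\sqrt i\,|\ge|\sqrt{y+\Gamma_i'}-\sqrt{y+i}\,|\ge\max\{\sqrt{Ay},\ \zeta y^ri^{1/2-r}\}.$$

The Chernoff exponent of $\Gamma_i'$ at $z$ is $z-i-i\log(z/i)\ge(\sqrt z-\sqrt i)^2$. Hence $P\{|\sqrt{\Gamma_i'}-\sqrt i|\ge s\}\le2e^{-s^2}$. On $\mathcal E$, for large $y$, we obtain
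$$\pi\le2y^2e^{-Ay}+2\sum_{i>y^2}\exp(-\zeta^2y^{2r}i^{1-2r})<e^{-y/\kappa'}.$$
The last step uses $A>1/\kappa'$ and $2-2r>1$.

For small $\alpha$, then, $\pi<\alpha$ on $\mathcal E\cap\{\Gamma_1\ge\kappa'\log(1/\alpha)\}$. This event has probability at least $\alpha^{\kappa'}/2\ge\alpha^\kappa$. Now (2.6) follows from (5.4). ∎

*Proof of Theorem 3.* Multiply the scaled statistics by $\mu$. This amounts to replacing $A_n$ and $\tilde A_n$ by $\lambda_nA_n$ and $\tilde\lambda_n\tilde A_n$, where
$$\lambda_n=\mu/A_n(1)=1+O_P(n^{-1/2}),\qquad\tilde\lambda_n=\mu/\tilde A_n(1)=1+O_P(n^{-1/2}).$$
Make the same replacement in the $\phi_j$. Lemma 1 is unaffected.

In the proof of Theorem 2, the $d_i$ change by $O_P(n^{-1/2})=o_P(a_n)$, and $X_{1,n}$ becomes $\lambda_nX_{1,n}$. That proof therefore stands. The proof of Theorem 1 also stands, once (4.8) and Proposition 1 are verified for the new $\phi_j$. Here $\gamma=2$ and $\tau_n$ has order $n^{-1/2}$.

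We have the identities
$$T-\lambda_nA_n=\lambda_n\{I_0-D\,I_0(1)\},\qquad\lambda_nA_n-\tilde\lambda_n\tilde A_n=\tilde\lambda_n\{I_1-A_nI_1(1)/A_n(1)\}.$$
Also $|I_j(v)|=O_P(n^{-1/2})T(v)$ uniformly. For $v\le1/2$ this holds because $Q\le2T$, and otherwise it follows from Lemma 3. Hence
$$\phi_j=(1+\theta_j)\{T(w_j)-T(v)\}+I_j(v)-D(v)I_j(1)+O_P(n^{-1})D(v), \tag{5.5}$$
where $\theta_0=0$ and, for $j=1,2$, the factor $1+\theta_j$ is $\lambda_n$ times the factor in (4.17).

Fix $v\in(u_0\vee p,1)$. By (4.2), (4.5) and (5.5), $\phi_1(v)-\phi_2(v)=o_P(n^{-1/2})$, and
$$n^{1/2}\phi_j(v)\to_{\mathcal D}T'(v)B(v)+\int_0^vB\,dQ-D(v)\int_0^1B\,dQ.$$
This limit is a centered normal variable. It is nondegenerate because its influence function has a jump of size $T'(v)>0$ at $v$. With Lemma 1, this proves (4.8).

Next we show that for each $\varepsilon_0>0$,
$$\lim_{d\downarrow0}\limsup_{n\to\infty}P\{\sup_{v\ge1-d}n^{1/2}|\phi_j(v)|>\varepsilon_0\}=0. \tag{5.6}$$
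The terms $I_0(w_j)-I_0(v)$ and $I_j(v)-D(v)I_j(1)$ are controlled by (4.5) and (4.6). It remains to consider $T(w_j)-T(v)$. For large $l$, with high probability, $1-w_j\ge s/2$ whenever $s=1-v\in[l/n,d]$. On this range (4.2) gives
$$n^{1/2}|T(w_j)-T(v)|\le\{n^{1/2}|b_j(v)|+O_P(1)s^{1/2}\}/q(1-s/2),$$
which is controlled by (2.7). For $s\le l/n$, the increment is $o_P(n^{-1/2})$ because $R(s)=o(s^{1/2})$. This proves (5.6).

Step 1 of Proposition 1 reduces the problem to $x\to0$ with $n^{1/2}x$ bounded away from $0$. By (5.6), we can fix $d$ so small that $|\phi_j|<x/2$ on $[1-d,1]$, apart from an event of arbitrarily small probability. We then repeat Steps 2–6 with $s_n=d$ and
$$\psi[b](v)=T(v+b(v))-T(v)+\int_0^vb\,dQ-D(v)\int_0^{1-1/n}b\,dQ.$$
At the left end in Step 5, the new term $D(v)I_j(1)$ is $O_P(n^{-1/2})Q(v_n)=o_P(x)$.

In Step 4, (4.5) and (5.5) produce an additional error
$$O_P(n^{-1/2})\,x+o_P(n^{-1/2})\,D(v), \tag{5.7}$$
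where the $O_P$ bound does not depend on $L$. To absorb it, choose a smooth $g_0\ge0$ with compact support in $(1-d,1)$ and $\int g_0\,dQ=1$. Since
$$\int_0^1h\,dQ=-\int_0^1h'(s)Q(s)\,ds\le C\varepsilon,$$
we can choose $C'$ so that $h^*=h-C'\varepsilon g_0$ satisfies $\int_0^{1-1/n}h^*\,dQ\le-\varepsilon$ for large $n$.

On $[0,1-d]$ we have $h^*=h$. So adding $n^{-1/2}h^*$ to $b$ raises the linear part of $\psi[b]$ on $J$ by an amount
$$\omega^*(v)\ge\omega(v)+\varepsilon n^{-1/2}D(v).$$
On $J$ we also have $D(v)\ge Lx/(2\mu)$ for large $n$. For $L$ large, the extra term therefore dominates (5.7) with probability at least $1-\varepsilon$.

Thus (4.18) holds with $h^*$ and $\omega^*$ in place of $h$ and $\omega$, and $\psi_j^-\le\psi_j^+$ on $J$ as before. Finally, $\|h^*\|\le C_d\varepsilon$, with $C_d$ independent of $\varepsilon$ and $L$. Step 6 applies, and we finish by letting $\varepsilon\downarrow0$ and then $d\downarrow0$. ∎

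**References**

[S] The source manuscript, on bootstrapped mean residual life, total time on test and Lorenz processes.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15, 724–731.

Barlow, R. E. and Campo, R. (1975). Total time on test processes and applications to failure data analysis. In *Reliability and Fault Tree Analysis*, SIAM, 451–481.

Beare, B. K. and Kaji, T. (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.* 42, 1598–1634.

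Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Csörgő, M., Csörgő, S. and Horváth, L. (1986). *An Asymptotic Theory for Empirical Reliability and Concentration Processes.* Lecture Notes in Statistics 33, Springer.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* 14, 31–85.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17, 1447–1471.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Giné, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* 17, 684–691.

Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* 18, 1342–1360.

Horváth, L. and Yandell, B. S. (1987). Convergence rates for the bootstrapped product-limit process. *Ann. Statist.* 15, 1155–1173.

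Knight, K. (1998). Bootstrapping sample quantiles in non-regular cases. *Statist. Probab. Lett.* 37, 259–267.

Novikov, A., Frishling, V. and Kordzakhia, N. (1999). Approximations of boundary crossing probabilities for a Brownian motion. *J. Appl. Probab.* 36, 1019–1030.

Zwingmann, T. and Holzmann, H. (2017). Weak convergence of quantile and expectile processes under general assumptions. arXiv:1706.04668.
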